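\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\begin{document}

\title{\bfseries A Volume Test for Quasi-synchronization of Noisy Hegselmann-Krause Dynamics in Convex Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Small noise drives the Hegselmann-Krause (HK) dynamics to quasi-synchronization in a cube, on the line and in the plane, but may fail to do so in $\R^3$. We ask how fast a convex opinion space can grow while synchronization remains certain. The noise is i.i.d., centered and bounded by half the confidence threshold, and its law dominates a multiple of Lebesgue measure near the origin. We prove that a closed convex set with nonempty interior and volume growth $V(r)$ synchronizes almost surely, in any dimension, whenever $\int^\infty r\,dr/V(r)=\infty$. For convex horns with homothetic cross-sections, the condition is also necessary if the dimension is three or the noise is nearly isotropic. Hence no weaker condition on the order of volume growth suffices. In every dimension $d\geq4$, we construct a horn that synchronizes under one such noise and not under another.
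\end{abstract}

\section{Introduction}

In the Hegselmann-Krause (HK) model \cite{HK}, each agent repeatedly moves to the average of the opinions within a confidence threshold of its own. Without noise, the population may freeze into several clusters. Small noise lets the clusters wander and merge, so that all agents may become neighbors forever. This is called quasi-synchronization. It occurs almost surely on an interval \cite{SCH} and on the line \cite{SGCC}.

Su, Jiang, Yu and Chen \cite{SJYC} studied two opinion spaces of dimension $d$. In the cube $[-1,1]^d$, quasi-synchronization is certain for every $d$. In $\R^d$ it is certain for $d\leq2$, and can fail for $d\geq3$ under symmetric noise. They concluded that boundedness and dimension govern the outcome. Most convex sets lie between these two extremes. For example, the intensity of an opinion may be unbounded while its other components are confined to a range that widens with the intensity. How fast can such a space widen before noise ceases to guarantee agreement?

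For a single particle, questions of this kind are classical. The condition $\int^\infty r\,dr/V(r)=\infty$ implies recurrence of Brownian motion on a complete manifold \cite{Gr}, and Pinsky \cite{Pi} proved the corresponding exact test for standard reflected Brownian motion in smooth horns of revolution. Menshikov, Mijatovi\'c and Wade \cite{MMW} showed that for reflected walks with a general covariance the threshold depends on the covariance, and that even a planar horn can be transient. Synchronization, however, requires two clusters to meet, and meeting differs from recurrence \cite{KP}. The collision criterion of Barlow, Peres and Sousi \cite{BPS} concerns two copies of a reversible recurrent walk. HK clusters of different sizes have different laws, and need be neither reversible nor recurrent.

In this paper we prove three results, for the class of noises in Definition~\ref{def:main}. First, the volume test $\int^\infty r\,dr/V(r)=\infty$ guarantees quasi-synchronization in every closed convex set with nonempty interior, whatever the covariance (Theorem~\ref{thm:volume}). Second, the test is necessary for horns if $d=3$ or the covariance is nearly scalar (Theorem~\ref{thm:horn}). For instance, the space $\{(s,y)\in[0,\infty)\times\R^2:|y|\leq s^\alpha\}$, $0<\alpha\leq1$, synchronizes exactly when $\alpha\leq1/2$. In contrast to the one-particle threshold of \cite{MMW}, this one is the same for all covariances. Third, for $d\geq4$ the geometry alone does not decide the outcome: strongly anisotropic noise can make clusters meet along an edge of a horn that fails the test (Theorem~\ref{thm:edge}).

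The proofs use Lyapunov functions in the manner of Lamperti \cite{La}. As in \cite{Pi}, quadratic corrections in the transverse variables compensate for the boundary. Section~\ref{sec:model} introduces the model and reduces it to two independent walks. Section~\ref{sec:results} states and proves the results, and Section~\ref{sec:end} discusses what remains open.

\section{Model and preliminaries}\label{sec:model}

Let $K\subset\R^d$ be closed and convex, with nonempty interior and $0\in K$. Write $|\cdot|$ for the Euclidean norm, $P_K$ for the nearest-point projection and $B_u(r)$ for a closed ball. Put $K_r=K\cap B_0(r)$ and $V(r)=\mathrm{vol}(K_r)$. For $n\geq2$ agents and a threshold $\epsilon>0$, the dynamics are
\begin{equation}\label{eq:model}
x_i(t+1)=P_K\big(\bar x_i(t)+\xi_i(t+1)\big),\qquad
\bar x_i(t)=\frac1{\#\mathcal N_i(t)}\sum_{j\in\mathcal N_i(t)}x_j(t),
\end{equation}
where $\mathcal N_i(t)=\{j:|x_j(t)-x_i(t)|\leq\epsilon\}$. The choices $K=[-1,1]^d$ and $K=\R^d$ give the models of \cite{SJYC}. Let
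\[
T=\inf\{t\geq0:\max_{i,j}|x_i(t)-x_j(t)|\leq\epsilon\}.
\]

\begin{defn}\label{def:main}
The noise is \emph{admissible} if the $\xi_i(t)$ are i.i.d., $\EE\xi_i(t)=0$, $|\xi_i(t)|\leq\epsilon/2$, and their law dominates a positive multiple of Lebesgue measure on some ball $B_0(\delta_0)$. The space $K$ is \emph{synchronizing} for this noise if $\PP\{T<\infty\}=1$ for every $n$ and every $x(0)\in K^n$.
\end{defn}

The noise is always assumed admissible. Since $P_K$ is $1$-Lipschitz, all agents remain neighbors after time $T$. We denote the covariance matrix by $\Sigma$ and its extreme eigenvalues by $\lambda_{\min},\lambda_{\max}>0$. By scaling we take $\epsilon=1$. Positive constants $c,C$ may change from line to line and may depend on $K$, the noise and the number of agents. We write $a\asymp b$ for $cb\leq a\leq Cb$.

The center of an isolated group of $m$ agents performs the \emph{cluster walk of mass $m$}:
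\[
X_{t+1}=\frac1m\sum_{i=1}^mp_i=X_t+\bar\xi_{t+1}-\frac1m\sum_{i=1}^m\ell_i,\qquad
p_i=P_K(X_t+\xi_i),\quad \ell_i=X_t+\xi_i-p_i.
\]
Here $\xi_i=\xi_i(t+1)$, and their average $\bar\xi_{t+1}$ has covariance $\Sigma/m$. We call $\ell_i$ a \emph{push}. It is an outward normal at $p_i$, meaning that $\ell_i\cdot(p_i-u)\geq0$ for all $u\in K$. Both $|\ell_i|$ and $|p_i-X_t|$ are at most $1/2$. Put $L_{t+1}=m^{-1}\sum_i|\ell_i|$.

\begin{lem}\label{lem:basic}
\emph{(a)} For every $u\in\R^d$ and every orthogonal projection $\Pi$,
\begin{equation}\label{eq:square}
|\Pi(X_{t+1}-u)|^2\leq|\Pi(X_t-u)|^2+2\bar\xi_{t+1}\cdot\Pi(X_t-u)+\frac14-\frac2m\sum_i\ell_i\cdot\Pi(p_i-u).
\end{equation}
\emph{(b)} For all $a>0$ and $\tau\geq1$,
\begin{equation}\label{eq:gauss}
\PP\{\max_{t\leq\tau}|X_t-X_0|\geq a\}\leq Ce^{-ca^2/\tau}.
\end{equation}
\emph{(c)} If $B_o(b)\subset K$, then
\begin{equation}\label{eq:push}
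2b\sum_{t=1}^\tau L_t\leq|X_0-o|^2-|X_\tau-o|^2+2\sum_{t<\tau}\bar\xi_{t+1}\cdot(X_t-o)+\tau.
\end{equation}
\emph{(d)} Let $g$ be $C^1$, with $\nabla g(v)\cdot\ell\geq0$ whenever $\ell$ is an outward normal at $p\in K$ and $|v-p|\leq1$. Then $g(X_{t+1})\leq g(X_t+\bar\xi_{t+1})$.
\end{lem}
\begin{proof}
For (a), use $|\Pi(p_i-u)|^2\leq|\Pi(X_t+\xi_i-u)|^2-2\ell_i\cdot\Pi(p_i-u)$ and Jensen's inequality. By (a), the increments of $(|X_t-X_0|^2+\tau)^{1/2}$ are at most $\tau^{-1/2}$ plus martingale differences bounded by $1/2$. Azuma's inequality gives (b). For (c), sum (a) and use $\ell_i\cdot(p_i-o)\geq b|\ell_i|$. For (d), differentiate $g$ along the segment from $X_t+\bar\xi_{t+1}$ to $X_{t+1}$, which lies within distance $1$ of each $p_i$.
\end{proof}

From now on, $W_t=(X^1_t,X^2_t)$ is a pair of independent cluster walks with masses $m_1,m_2$, and $Z_t=X^1_t-X^2_t$. For $w=(x^1,x^2)\in K^2$, write $z=x^1-x^2$ and $\LL g(w)=\EE_wg(W_1)-g(w)$. In formulas about the pair, $\bar\xi$ collects the two averaged noises of the first step.

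\begin{lem}\label{lem:reduce}
\emph{(a)} Suppose that for all $m_1,m_2$ there is $C_0$ such that, from every starting point, a.s.\ $|Z_t|\leq C_0$ for some $t$. Then $K$ is synchronizing.

\emph{(b)} If $|Z_t|\to\infty$ a.s.\ for the masses $n-1$ and $1$, then $\inf_{x(0)\in K^n}\PP\{T<\infty\}=0$.
\end{lem}
\begin{proof}
Say that a partition $\mathcal P$ of the agents \emph{groups} the system at time $t$ if $\bar x_i(t)$ is constant on each block, and call these values the centers. If the centers are more than $2$ apart, the neighbor sets at time $t+1$ are exactly the blocks. The centers then make one step of independent cluster walks.

Under the hypothesis of (b), the Markov property provides starting points from which $\PP\{\inf_t|Z_t|\leq2\}$ is arbitrarily small. Placing the two groups there proves (b).

For (a), we follow \cite{SCH,SGCC} in seeking a lower bound on $\PP\{T<\infty\}$ that is uniform in $x(0)$. We use the Lipschitz energy $H(x)=\sum_{i,j}\min(|x_i-x_j|^2,1)$ of \cite{RMF}. Let $\mathsf A$ be the adjacency matrix of the neighbor graph of $x$, with loops, let $\mathsf D$ be its degree matrix, and put $v=\bar x-x$. Then $(\mathsf D-\mathsf A)x=-\mathsf Dv$. Bounding $H(\bar x)$ by means of this graph gives
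\begin{equation}\label{eq:energy}
H(\bar x)-H(x)\leq-2\langle v,(\mathsf D+\mathsf A)v\rangle\leq-4|v|^2\leq-c\,\mathrm{cd}(x)^2,
\end{equation}
where $\mathrm{cd}(x)$ is the largest Euclidean diameter of a component. The last inequality holds because there are finitely many graphs, and for each of them the linear map $x\mapsto v$ vanishes only on vectors that are constant on components.

Let $H_{\mathcal P}$ count the ordered pairs of agents in different blocks. We claim that if $\mathcal P$ groups the system and $H_{\mathcal P}>0$, then with probability at least a constant $p>0$ it is later grouped by some $\mathcal P'$ with $H_{\mathcal P'}<H_{\mathcal P}$.

Fix a large $J$ and then a small $\eta\leq\delta_0/8$. By hypothesis, two centers a.s.\ come within a fixed distance while $\mathcal P$ still groups the system. In each subsequent step, consider the vector pointing from the first center to the second, shortened if necessary to length $\delta_0/2$. Require the noises in the first block to be within $\eta$ of this vector, and all other noises to have length at most $\eta$. After a number of steps bounded independently of $\eta$, two agents from different blocks become neighbors.

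At the first such time, each block has diameter at most $2\eta$, so $H(x)\leq H_{\mathcal P}+C\eta$. If the two agents are within $1/2$, this bound improves by $3/4$. Otherwise $\mathrm{cd}(x)\geq1/2$. In both cases \eqref{eq:energy} gives $H(\bar x)\leq H_{\mathcal P}-c+C\eta$.

Now require all noises to have length at most $\eta$ for $J$ further steps. This adds at most $CJ\eta$ to the energy, which therefore stays below $H_{\mathcal P}$. By \eqref{eq:energy} and the choice of $J$, we have $\mathrm{cd}(x)\leq1$ at one of these times. The components are then cliques, and they form a partition $\mathcal P'$ that groups the system, with $H_{\mathcal P'}\leq H(x)<H_{\mathcal P}$. Admissibility bounds the probability of all our requirements from below, so the claim holds.

The singletons group every state, and $H_{\mathcal P}=0$ gives synchronization in the next step. Hence $\PP\{T<\infty\}\geq p^{n^2}$ from every state, and L\'evy's zero-one law proves (a).
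\end{proof}

\section{Main Results}\label{sec:results}

\subsection{Case of slow volume growth}

\begin{thm}\label{thm:volume}
Let $K\subset\R^d$, $d\geq1$, be closed and convex with nonempty interior. If
\begin{equation}\label{eq:test}
\int_1^\infty\frac{r\,dr}{V(r)}=\infty,
\end{equation}
then $K$ is synchronizing for every admissible noise.
\end{thm}

The theorem applies to the solid paraboloid in $\R^3$, where $V(r)\asymp r^2$. It also applies to $\{(s,y_1,y_2):|y_1|\leq s,\ |y_2|\leq\log(1+s)\}$, where $V(r)\asymp r^2\log r$. Both sets contain arbitrarily large three-dimensional balls.

To prove the theorem, we build a substitute for the Green function of $W$ with pole at $(u,u)$, and then integrate over $u$. For fixed $u\in K$, write $\varrho=|w-(u,u)|$. The first lemma treats a range of distances $[b,a]$ on which the pair behaves as if its dimension were at most $\kappa$.

\begin{lem}\label{lem:shell}
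Given $\kappa\geq2$ and $C_*\geq1$, there is $r_0$ with the following property. Let $r_0\leq b\leq a\leq A\leq C_*a$. Let $N:K^2\to[b,\infty)$ be continuous, with $N\leq A/2$ on $\{\varrho\leq a\}$. Suppose that from each $w$ with $N=N(w)<A$ we have $\varrho\leq C_*N$ and $N(W_1)\leq N+\zeta$, where $|\zeta|\leq C_*$, $\EE\zeta\leq C_*/N$, and, if $\varrho>b$,
\begin{equation}\label{eq:dimension}
\EE\zeta^2\geq1/C_*,\qquad 2N\EE\zeta\leq(\kappa-1+C_*\omega)\EE\zeta^2,\qquad \omega:=\frac bN+\frac Na.
\end{equation}
Then there is $h\geq0$, vanishing on $\{N\geq A\}$, such that $h\geq ca^{2-\kappa}$ on $\{\varrho\leq a\}$ and
\[
h\leq C\int_b^{Ca}\one\{\varrho\leq Cs\}s^{1-\kappa}ds,\qquad
\LL h\geq ca^{-\kappa}\one\{\varrho\leq a\}-Cb^{-\kappa}\one\{\varrho\leq b\}.
\]
The constants depend only on $\kappa$ and $C_*$.
\end{lem}
\begin{proof}
Put $B=C_*+2$, $\psi(s)=s^{1-\kappa}e^{B(b/s-s/a)}$ and $\phi(r)=\int_r^A\psi$. Let $h=\max(\phi(N),0)$. The bounds on $h$ follow from $\psi(s)\asymp s^{1-\kappa}$ on $[b/2,2A]$. Where $N\geq A$, we have $\LL h\geq0$. Elsewhere, since $\phi$ is decreasing and convex,
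\[
\LL h\geq\EE\phi(N+\zeta)-\phi(N)\geq-\psi(N)\EE\zeta\geq-Cb^{-\kappa}.
\]
Moreover $\phi''(N)=\psi(N)(\kappa-1+B\omega)/N$, and $|\phi'''|\leq C\psi(N)/N^2$ within distance $C_*$ of $N$. If $\varrho>b$ and $r_0$ is large, Taylor's formula and \eqref{eq:dimension} give
\[
\LL h\geq\frac{\psi(N)\EE\zeta^2}{2N}\Big(2\omega-\frac CN\Big)\geq\frac{c\psi(N)}a\geq ca^{-\kappa}.\qedhere
\]
\end{proof}

A convex set may have a different dimension at different scales. The next lemma joins these ranges together.

\begin{lem}\label{lem:green}
Given $C_1$, there is $r_0$ such that the following holds for $r_0\leq r\leq R$. Let $u\in K_R$, and let $E$ be a centered ellipsoid with semi-axes $R\geq a_1\geq\dots\geq a_d$. Assume $a_1\geq R/C_1$, $u+E\subset K$ and $K_{2R}\subset u+C_1E$. Put $v(s)=\prod_i\min(s,a_i)$. Then there is $g_u\geq0$, vanishing outside $K_{10R}^2$, such that $g_u\geq cR^2/v(R)^2$ on $K_R^2$ and
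\[
g_u\leq C\int_r^{CR}\one\{\varrho\leq Cs\}\frac{s\,ds}{v(s)^2},\qquad
\LL g_u\geq-\frac C{v(r)^2}\one\{\varrho\leq r\}.
\]
\end{lem}
\begin{proof}
Use coordinates centered at $u$ along the axes of $E$, and set $a_{d+1}=0$. We choose $M$ large and then $r_0$ large. Cut $[r,3R]$ at the points $a_i/M$ and $Ma_i$. This gives at most $2d+1$ intervals $[b,a]$, each of one of two types.

(i) Suppose $a\leq M^2b$. Take $N=(\varrho^2+b^2)^{1/2}$ and $A=3a$. By \eqref{eq:square} we may take $\zeta=(w\cdot\bar\xi+1)/N$. Since $\omega\geq M^{-2}$, Lemma~\ref{lem:shell} applies with $\kappa=2$.

(ii) Suppose $Ma_{k+1}\leq b\leq a\leq a_k/M$, where $1\leq k\leq d$. A prime denotes the first $k$ coordinates of each walk, and a double prime the others. Let $|\cdot|_*$ be the Euclidean norm on $\R^{2k}$ in which $\bar\xi'$ has identity covariance. It is comparable to $|\cdot|$, uniformly in the choice of axes. Put
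\[
N_0(w')=(|w'|_*^2+b^2)^{1/2},\qquad N=N_0+C_2|w''|^2/a_k,\qquad A=C_3a.
\]
Here $C_2$ is a Lipschitz constant for $N_0$, and $C_3$ is chosen so that $N\leq A/2$ on $\{\varrho\leq a\}$. Neither depends on $M$.

If $N<A$, then $\varrho\leq C\sqrt{aa_k}\leq a_k/4$. Thus both walks are in $K_{2R}$, and $|w''|\leq2C_1a_{k+1}\leq b/2$. A push $\ell$ in the next step occurs at a point $p$ with $|p'|\leq a_k/2$. The inscribed ellipsoid gives $\ell\cdot p\geq a_k|\ell'|$, and so
\[
\ell''\cdot p''\geq a_k|\ell'|/2.
\]
By \eqref{eq:square}, the effect of the pushes on $N_0$ is therefore offset by their effect on the second term of $N$. We may take
\[
\zeta=N_0(w'+\bar\xi')-N_0(w')+C_2(2w''\cdot\bar\xi''+1)/a_k.
\]
With $q=1-b^2/N_0^2$, Taylor's formula gives
\[
2N_0\EE\zeta=2k-q+O\Big(\frac1{N_0}+\frac{N_0}{a_k}\Big),\quad
\EE\zeta^2=q+O\Big(\frac1{N_0}+\frac b{a_k}\Big),\quad
\frac N{N_0}=1+O\Big(\frac b{a_k}\Big).
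\]
If $\varrho>b$, then $|w'|\geq b/2$, so $q\geq c$ and $\EE\zeta^2\geq c$. All the errors, as well as $1-q$, are $O(\omega)$. Lemma~\ref{lem:shell} applies with $\kappa=2k$.

In both cases $h$ vanishes outside $K_{10R}^2$, and $v(s)^2\asymp v(a)^2(s/a)^\kappa$ on $[b,Ca]$. After multiplying $h$ by $a^\kappa/v(a)^2$, we have
\[
\LL h\geq cv(a)^{-2}\one\{\varrho\leq a\}-Cv(b)^{-2}\one\{\varrho\leq b\}.
\]
Number the intervals from the outside inwards and let $g_u=\sum_j(C/c)^jh_j$. Each negative term except the last is canceled by the next positive term. The bounds on $g_u$ follow from those on the $h_j$, since $\varrho\leq3R$ on $K_R^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:volume}]
We verify the hypothesis of Lemma~\ref{lem:reduce}(a), which is trivial if $K$ is bounded. Otherwise $K$ contains a ray, with direction $e$ say. All pushes satisfy $\ell\cdot e\leq0$, so $X_t\cdot e$ dominates a centered nondegenerate random walk. Thus $W$ a.s.\ leaves every bounded set.

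Let $R$ be large. John's theorem \cite{Jo} gives a point $o$ and a centered ellipsoid $E$ with $o+2E\subset K_R\subset o+2dE$. Its semi-axes satisfy $R/(4d)\leq a_1\leq R$ and $a_d\geq c$, and $v(R)\asymp V(R)$. As the sets $K_R$ increase, $a_i(R)\leq d\,a_i(R')$ for $R\leq R'$. Since $K_{2R}\subset2K_R$ and $o\in2dE$, Lemma~\ref{lem:green} applies to each $u\in o+E$, with $C_1=7d$ and $r=r_0$. The resulting $g_u$ is a fixed continuous function of $w-(u,u)$.

Let $G=\int_{o+E}g_u\,du$. Then $G$ vanishes outside $K_{10R}^2$, $\LL G\geq0$ on $\{|z|>2r_0\}$, and $G\geq cR^2/V(R)$ on $K_R^2$. Put $\beta(R)=a_3\cdots a_d$, or $\beta(R)=1$ if $d\leq2$. For $1\leq s\leq CR$,
\[
v(s)\geq c\min\{s^3,\ \beta(R)s^2,\ sV(R)/R\}.
\]
A ball of radius $Cs$ meets $o+E$ in volume at most $Cv(s)$. Hence
\[
\sup G\leq C\int_1^{CR}\frac{s\,ds}{v(s)}\leq C\Big(1+\frac{\log R}{\beta(R)}+\frac{R^2}{V(R)}\Big).
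\]
By optional stopping, the pair started in $K_R^2$ reaches $\{|z|\leq2r_0\}$ before leaving $K_{10R}^2$ with probability at least
\[
p(R)=c\min\Big\{1,\ \frac{R^2}{V(R)},\ \frac{R^2\beta(R)}{V(R)\log R}\Big\}.
\]

Let $R_j=20^j$. We claim that $\sum_jp(R_j)=\infty$. If $\beta(R_j)\geq j$ for all large $j$, this follows from \eqref{eq:test}. Otherwise $\beta(R_J)<J$ for infinitely many $J$. For such $J$ and $J/2\leq j\leq J$, we have $\beta(R_j)\leq CJ$. Since $V(R)\leq CR^2\beta(R)$, it follows that $p(R_j)\geq c/J$, and the series again diverges.

The strong Markov property at the exits from the sets $K_{10R_j}^2$ shows that $\{|z|\leq2r_0\}$ is avoided forever with probability at most $\prod_{j\geq j_0}(1-p(R_j))=0$, where $j_0$ depends on the starting point.
\end{proof}

\subsection{Case of horns with fast volume growth}

A \emph{horn} is a set of the form
\begin{equation}\label{eq:horn}
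K=\{(s,y)\in[0,\infty)\times\R^{d-1}:y\in f(s)D\},
\end{equation}
where $D$ is compact and convex with $0$ in its interior, and $f\geq0$ is continuous, concave and not identically zero. No smoothness is assumed. Here $V(r)\asymp rf(r)^{d-1}$ for $r\geq1$, so \eqref{eq:test} reads $\int_1^\infty f^{1-d}=\infty$.

\begin{thm}\label{thm:horn}
Let $K$ be a horn in $\R^d$, $d\geq3$, and let the noise be admissible with
\begin{equation}\label{eq:ratio}
(d-3)\lambda_{\max}<(d-2)\lambda_{\min}.
\end{equation}
Then $K$ is synchronizing if and only if $\int_1^\infty f(s)^{1-d}ds=\infty$. If the integral converges, then $\inf_{x(0)}\PP\{T<\infty\}=0$ for every $n\geq2$.
\end{thm}

Condition \eqref{eq:ratio} is automatic when $d=3$, and holds in every dimension when $\Sigma$ is scalar. For example, the octant $[0,\infty)^3$ is a horn around its diagonal, so it is not synchronizing for any admissible noise.

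We now assume \eqref{eq:ratio} and $\int_1^\infty f^{1-d}<\infty$, take $m_1=n-1$ and $m_2=1$, and fix $W_0$. We first bound the time that the walks spend within one width of each other. We then show that meetings do not accumulate near the boundary. Sums over $r$ or $R$ run over $1,2,4,\dots$, and we write $x^a=(s^a,y^a)$.

The function $f$ is nondecreasing and subadditive, and $f(\lambda s)\leq\lambda f(s)$ for $\lambda\geq1$. Its right derivative $f'(s)$ and the ratio $f(s)/s$ decrease to the same limit. Convergence of the integral gives $f(s)^{d-1}\geq cs$ for $s\geq1$.

If $p=(s,y)\in K$, then $K$ contains $p+\{1\}\times(f(s+1)-f(s))D$. An outward normal $\ell=(\ell_s,\ell_y)$ at $p$ therefore satisfies
\begin{equation}\label{eq:normal}
-\ell_s\geq cf'(s+1)|\ell_y|.
\end{equation}
Also, for $r\geq1$, the set $K$ contains a ball of radius $c\min(r,f(s+r))$ within distance $Cr$ of $p$. Its center can be taken to be $(s+2r,(1-r/f(s+r))_+\,y)$. By \eqref{eq:gauss} and \eqref{eq:push}, a cluster walk started at $p$ satisfies
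\begin{equation}\label{eq:local}
\Big\|\sum_{t\leq r^2}L_t\Big\|_{L^2}\leq C\Big(r+\frac{r^2}{f(s+r)}\Big).
\end{equation}

\begin{lem}\label{lem:escape}
We have $\sum_t\EE\,V(1+|W_t|)^{-1}<\infty$.
\end{lem}
\begin{proof}
Let $\beta(s)=sf'(s)/f(s)\in[0,1]$, and note that $\beta(s)/s$ is nonincreasing. For a smooth probability density $\chi$ supported in $[1,2]$ and a small $c_0$, put $\theta(s)=c_0\int\chi(t/s)\beta(t)\,dt/t$. Then $c_0\beta(2s)/2\leq\theta(s)\leq c_0\beta(s)$, and $s\theta'(s)$ and $s^2\theta''(s)$ are bounded. Either $f(s)=o(s)$, or $f$ grows linearly. In the linear case $\beta\to1$, so $\theta$ has a positive limit and both $s\theta'$ and $s^2\theta''$ tend to zero.

Define $Q(s,y)=\sigma^2+\theta(\sigma)|y|^2$ with $\sigma=s+A$, and let $J=\diag(1,\sqrt{\theta(\sigma)},\dots,\sqrt{\theta(\sigma)})$. Below, $o(1)$ refers to $A\to\infty$, uniformly within distance $1$ of $K$. There $|y|\leq Cf(\sigma)$, so in both cases
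\[
\nabla Q=2J^2(\sigma,y)+o(\sigma),\qquad \nabla^2Q=2J^2+o(1).
\]
For small $c_0$, inequality \eqref{eq:normal} shows that $-Q$ satisfies the hypothesis of Lemma~\ref{lem:basic}(d), because
$\nabla Q\cdot\ell\leq\sigma\ell_s+Cc_0\sigma f'(\sigma)|\ell_y|\leq0$.

Put $N^2=m_1Q(x^1)+m_2Q(x^2)$ and $\zeta=N(w+\bar\xi)-N(w)$. Then $N(W_1)\geq N+\zeta$, $|\zeta|\leq C$, and
\[
2N\EE\zeta+\EE\zeta^2=\sum_{a=1,2}\tr(J_a\Sigma J_a)+o(1),\qquad \EE\zeta^2\leq\mu+o(1).
\]
Here $J_a$ is $J$ evaluated at $x^a$. The constant $\mu$ is $\Sigma_{11}$ in the sublinear case, and the largest eigenvalue of the limit of $J\Sigma J$ in the linear case. That limit is positive definite, so in both cases $\tr(J\Sigma J)\geq\mu(1+c\theta)-o(1)$. The larger of the two values of $\sigma$ lies in $[cN,N]$. Therefore
\[
2N\EE\zeta\geq\mu\big(1+c_1\beta(2N)\big)-o(1).
\]

Choose $q\in(0,1)$ with $4q(d-1)\leq c_1$. Put $\psi(r)=r^{q/2-1}f(4r)^{-q(d-1)}$, which is $O(r^{-1-q/2})$, and $\Phi(r)=\int_r^\infty\psi$. For $|r-N|\leq C$ we have $\beta(4r)\leq4\beta(2N)$, and so, almost everywhere,
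\[
0\leq-\psi'(r)\leq\frac{\psi(N)}N\Big(1-\frac q2+c_1\beta(2N)+o(1)\Big).
\]
Fix $A$ large. Taylor's formula now gives $\LL(\Phi\circ N)\leq-c\psi(N)/N$ on all of $K^2$.

Let $u_j=4^j/V(2^j)$, a summable sequence. Applying the drift inequality from the first entrance into $\{2^j\leq N<2^{j+1}\}$, we bound the expected time spent in this set by
\[
C2^j\frac{\Phi(2^j)}{\psi(2^j)}\leq C4^j\sum_{i\geq j}2^{-q(i-j)/2}(u_i/u_j)^q.
\]
Since $N\asymp1+|w|$, the sum in the lemma is at most $C\sum_j\sum_{i\geq j}2^{-q(i-j)/2}u_i^qu_j^{1-q}$. This is finite because $u_i^qu_j^{1-q}\leq u_i+u_j$.
\end{proof}

Let $F(w)=f(1+|w|)$. For $\varphi\geq0$, write $\mathcal A_\tau\varphi(w)=\tau^{-1}\sum_{k<\tau}\EE_w\varphi(W_k)$. The Markov property gives
\begin{equation}\label{eq:lag}
\sum_t\EE\varphi(W_t)\leq\tau\mathcal A_\tau\varphi(W_0)+\sum_t\EE\mathcal A_\tau\varphi(W_t).
\end{equation}

\begin{lem}\label{lem:coarse}
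For all $w\in K^2$ and integers $r,R\geq1$,
\begin{equation}\label{eq:near}
\sum_{t<R^2}\PP_w\{|Z_t|\leq r\}\leq CrR.
\end{equation}
Moreover, the function $\Psi=F^{-1}(F+|z|)^{1-d}$ satisfies $\sum_t\EE\Psi(W_t)<\infty$.
\end{lem}
\begin{proof}
Consider $(r^2+(s^1-s^2)^2)^{1/2}$. It is convex and $1$-Lipschitz in $s^1-s^2$, and the noise increases its mean by at least $c/r$ when $|z|\leq r$. By \eqref{eq:gauss}, its mean changes by at most $CR$ in $R^2$ steps. All pushes have $\ell_s\leq0$. Thus, for each walk, the expected sum of $m^{-1}\sum_i|(\ell_i)_s|$ over these steps equals the mean displacement in $s$, which is at most $CR$. This proves \eqref{eq:near}.

Let $\varphi_{R,r}=\one\{|w|\leq2R,\ |z|\leq r\}$. By \eqref{eq:near}, \eqref{eq:gauss} and the strong Markov property, $\mathcal A_{R^2}\varphi_{R,r}\leq C(r/R)e^{-c|w|^2/R^2}$. Also $\Psi\leq C\sum_R\sum_{r\geq f(R)}f(R)^{-1}r^{1-d}\varphi_{R,r}$. Using \eqref{eq:lag} and $d\geq3$, we obtain
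\[
\sum_t\EE\Psi(W_t)\leq C\sum_R\frac{R^2}{V(R)}+C\sum_t\EE\sum_R\frac{e^{-c|W_t|^2/R^2}}{V(R)}.
\]
The innermost sum is at most $C/V(1+|W_t|)$, since $c\lambda\leq V(\lambda R)/V(R)\leq\lambda^d$ for $\lambda\geq1$. Lemma~\ref{lem:escape} completes the proof.
\end{proof}

The next estimate is uniform up to the corners of a cross-section. Its exponent comes from the ratio of a trace to a largest eigenvalue, a quantity also used for transience in \cite{PPS}. Put $\gamma_0=1+(d-2)\lambda_{\min}/\lambda_{\max}$. By \eqref{eq:ratio}, we can fix $\gamma\in(d-2,\gamma_0)$.

\begin{lem}\label{lem:corner}
Let $S$ be a closed convex subset of a hyperplane, lying between concentric $(d-1)$-dimensional balls of radii $b$ and $C_1b$. Let $y_0\in S$ and $y_{j+1}=P_S(y_j+\xi(j+1))$. Then
\[
\sup_u\PP\{|y_t-u|\leq r\}\leq C(r/\sqrt t)^\gamma\qquad(1\leq r\leq\sqrt t\leq b),
\]
where $C$ depends on $S$ only through $C_1$.
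\end{lem}
\begin{proof}
Work in the hyperplane, with the balls centered at $0$. The projected noise has covariance $\Gamma$ with largest eigenvalue $\lambda$, and $\tr\Gamma\geq\gamma_0\lambda$. Lemma~\ref{lem:basic} applies to this walk. We may assume that $u\in S$ and that $r$ exceeds a large constant. Fix $\gamma_1\in(\gamma,\gamma_0)$ and put
\[
\phi(v,y)=v^{-\gamma_1/2}(1+h)^{-q},\qquad h=\frac{|y-u|^2}{2q\lambda v}.
\]
For a sufficiently large constant $q$, differentiation gives
\[
\frac v\phi\Big(-\partial_v\phi+\frac12\tr(\Gamma\nabla^2\phi)\Big)\leq\frac{\gamma_1}2-\frac{\gamma_0}{2(1+h)}+\frac{h-qh^2}{(1+h)^2}\leq-c.
\]
The Taylor remainder for one step is $O(v^{-3/2}\phi)$. Hence $\EE\phi(v-1,y+\xi)\leq\phi(v,y)$ for $v\geq r^2$.

A push $\ell$ at $p$ lowers the squared distance to $u$ by $2\ell\cdot(p-u)+|\ell|^2$. If $4^i\leq v<4^{i+1}$, it therefore multiplies $\phi$ by at most $\exp(C\varepsilon_i2^{-i}|\ell|)$, where
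\[
\varepsilon_i=2^{-i}+\sup_{p,\nu}\frac{2^i\,\nu\cdot(p-u)}{4^i+|p-u|^2}\leq2.
\]
The supremum is over boundary points $p$ and unit outward normals $\nu$ at $p$. Let $v_j=t-j+r^2$, and let $A_j$ be the sum of these exponents up to step $j$, using $v=v_k$ at step $k$. Then $e^{-A_j}\phi(v_j,y_j)$, $0\leq j\leq t$, is a supermartingale. With $\Lambda=\sqrt t/r$, it follows that
\begin{equation}\label{eq:split}
\PP\{|y_t-u|\leq r\}\leq C\Lambda^{-\gamma}+\PP\{A_t>(\gamma_1-\gamma)\log\Lambda\}.
\end{equation}

For each $\eta\in(0,1)$, at most $C_\eta$ indices $i\geq0$ have $\varepsilon_i>2\eta$. Indeed, if the supremum exceeds $\eta$, there are $p_i,\nu_i$ with $\nu_i\cdot(p_i-u)>\eta2^i$ and $|p_i-u|<2^i/\eta$. For two such indices with $2^{k-i}\geq2/\eta^2$, convexity gives
\[
\nu_i\cdot(p_k-u)\leq\nu_i\cdot(p_i-u)<\eta2^k/2.
\]
Thus $|\nu_i-\nu_k|\geq\eta^2/2$, and compactness of the sphere bounds the number of indices.

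Write $A_t=C\sum_i\varepsilon_iY_i$, where $Y_i$ is $2^{-i}$ times the total length of the pushes at the steps with $4^i\leq v_j<4^{i+1}$. There are at most $\log_2\Lambda+3$ such blocks, each of length $\tau\leq\min(4^{i+1},b^2)$. By \eqref{eq:push} with $o=0$, the total push in a block is at most $C$ times its displacement, plus $\sqrt\tau$, plus a martingale with bounded increments. By \eqref{eq:gauss} and Azuma's inequality, $Y_i$ has uniform Gaussian tails given the preceding blocks.

Given $\theta>0$, choose $\eta$ so small that the conditional mean of $e^{\theta C\varepsilon_iY_i}$ is at most $2$ when $\varepsilon_i\leq2\eta$. The remaining blocks contribute a bounded factor, so $\EE e^{\theta A_t}\leq C_\theta\Lambda$. Taking $\theta=(1+\gamma)/(\gamma_1-\gamma)$ bounds the last term of \eqref{eq:split} by $C\Lambda^{-\gamma}$.
\end{proof}

Put $\Delta(w)=1+|z|+\dist(x^1,\partial K)$. This Lipschitz function is small when the walks are close both to each other and to the boundary.

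\begin{lem}\label{lem:step}
There is $C$ such that, for every integer $\Lambda\geq2$, there is $M$ with the following property. If $r\geq1$ is an integer, $\tau=\Lambda^2r^2$ and $f(s^1),f(s^2)\geq Mr$, then
\[
\pi_r(w):=\frac1\tau\sum_{\tau\leq t<2\tau}\PP_w\{\Delta(W_t)\leq r\}\leq C\Lambda^{-2-\gamma}.
\]
\end{lem}
\begin{proof}
By independence, it suffices to prove
\begin{equation}\label{eq:two}
\sum_{t<2\tau}\PP\{\dist(X^1_t,\partial K)\leq r\}\leq Cr\sqrt\tau,\qquad
\sup_{u,\ \tau\leq t<2\tau}\PP\{|X^2_t-u|\leq r\}\leq C\Lambda^{-1-\gamma}.
\end{equation}
For the first bound, let $g(x)=\sup_{p,\nu}(2r+\nu\cdot(x-p))_+^2$, over boundary points of $K$ and their unit outward normals. This function is convex, equals $(2r-\dist(x,\partial K))_+^2$ on $K$, and is $Cr$-Lipschitz within distance $1$ of $K$. Keeping a maximizing pair $(p,\nu)$ fixed shows that $\EE g(x+\bar\xi)\geq g(x)+c\one\{\dist(x,\partial K)\leq r\}$. Sum over $t$ and use \eqref{eq:local}. For $M\geq2\Lambda$ this gives the bound $C(r^2+r\sqrt\tau)$.

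For the second bound, write $x^2=(s_0,f(s_0)v_0)$ with $v_0\in D$. We compare $K$ with the cylinder
\[
\widetilde K=\big(\{s_0\}\times f(s_0)D\big)+\R x^2.
\]
Since $|x^2|\leq Cs_0$, its orthogonal cross-section satisfies the hypothesis of Lemma~\ref{lem:corner} with $b\asymp f(s_0)$. For $v\in D$, match the point $(s,f(s)v)\in K$ with $(s,f(s_0)v+(s-s_0)f(s_0)v_0/s_0)\in\widetilde K$. Their transverse coordinates differ by
\[
\Big(f(s)-f(s_0)-(s-s_0)\frac{f(s_0)}{s_0}\Big)v+(s-s_0)\frac{f(s_0)}{s_0}(v-v_0).
\]
Fix $H$ and suppose that either point lies in $B_{x^2}(Hr)$. As $M\to\infty$, we have $s_0/r\to\infty$ and $|v-v_0|\leq CH/M$. Since $f'(s)$ and $f(s)/s$ have the same limit, the difference is $o(r)$, uniformly in $r$ and $x^2$.

Let $\widetilde X$ be the walk in $\widetilde K$ with the same starting point and noise as $X^2$. As in Tanaka's estimate for reflected paths \cite{Ta}, the normal inequalities imply that one step increases $|X^2-\widetilde X|^2$ by at most
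\[
2|\ell|\dist(\widetilde X_{t+1},K)+2|\widetilde\ell|\dist(X^2_{t+1},\widetilde K).
\]
By \eqref{eq:gauss}, \eqref{eq:push} and \eqref{eq:local}, we can choose $H=H(\Lambda)$ so that, except with probability $\Lambda^{-1-\gamma}$, both walks stay in $B_{x^2}(Hr)$ and have total push at most $Hr$ up to time $2\tau$. For large $M$, they then remain within distance $r$ of each other.

The axial coordinate of $\widetilde X$ is a free random walk. By admissibility, each noise can be generated as follows: with a fixed probability $p_0>0$ it is uniform on a small circular cylinder with axis $\R x^2$, and otherwise it has some other law. Condition on these choices and on all noise components except the axial components of the uniform steps. This determines the cross-sectional position of $\widetilde X_t$. Except with probability $e^{-ct}$, at least $p_0t/2$ independent uniform variables remain, and the axial position has conditional density at most $C/\sqrt t$. Lemma~\ref{lem:corner} gives $\PP\{|\widetilde X_t-u|\leq2r\}\leq C\Lambda^{-1-\gamma}+e^{-c\Lambda^2}$, which proves \eqref{eq:two}.
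\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:horn}]
By Theorem~\ref{thm:volume} and Lemma~\ref{lem:reduce}(b), it remains to show that $|Z_t|\to\infty$ a.s.\ when the integral converges. For $a=1,2$ we have $1+|w|\leq C(s^a+\Delta)$. Hence, for $r\geq1$,
\begin{equation}\label{eq:width}
F\leq C(f(s^a)+\Delta),\qquad F\leq C(1+\Delta/r)f(s^a+r).
\end{equation}

(i) We show that $\sum_t\EE\Delta(W_t)^{-d}<\infty$. By \eqref{eq:gauss}, the bound $\pi_r\leq C\exp(-c\Delta^2/(\Lambda r)^2)$ always holds. Suppose $Mr\leq\min_af(s^a)$. Since $2+\gamma>d$, a weighted geometric mean of this bound and Lemma~\ref{lem:step} gives $\pi_r\leq C\Lambda^{-d-c}\exp(-c\Delta^2/(\Lambda r)^2)$. For the other values of $r$, use the first bound and \eqref{eq:width}. Summing yields
\[
\sum_rr^{-d}\pi_r\leq C\Lambda^{-c}\Delta^{-d}+C_\Lambda(F+\Delta)^{-d}\leq C\Lambda^{-c}\Delta^{-d}+C_\Lambda\Psi.
\]
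Let $S_k=\sum_{t\leq k}\EE\Delta(W_t)^{-d}$. Since $\Delta^{-d}\leq2^d\sum_rr^{-d}\one\{\Delta\leq r\}$, the Markov property and Lemma~\ref{lem:coarse} give
\[
S_k\leq2^d\sum_rr^{-d}\Big(2\Lambda^2r^2+\sum_{t\leq k}\EE\pi_r(W_t)\Big)\leq C\Lambda^{-c}S_k+C_{\Lambda,W_0}.
\]
Choosing $\Lambda$ large proves that $S_k$ is bounded.

(ii) Let $l(w)=\EE_w(L^1_1+L^2_1)$. We show that
\begin{equation}\label{eq:error}
\sum_t\EE\big[l(W_t)(1+|Z_t|)^{1-d}\big]<\infty.
\end{equation}
If $l(w)>0$, one walk is within $1/2$ of $\partial K$, so $\Delta\leq2(1+|z|)$. Thus $l(w)(1+|z|)^{1-d}\leq C\sum_rr^{1-d}\varphi_r$, where $\varphi_r=l\one\{\Delta\leq r\}$. The Cauchy-Schwarz inequality, \eqref{eq:local}, \eqref{eq:gauss} and \eqref{eq:width} give
\[
\mathcal A_{r^2}\varphi_r\leq C\Big(\frac1r+\frac1F\Big)e^{-c\Delta^2/r^2}.
\]
Consequently
\[
\sum_rr^{1-d}\mathcal A_{r^2}\varphi_r\leq C(\Delta^{-d}+\Delta^{1-d}/F)\leq C(\Delta^{-d}+\Psi),
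\]
as one sees by separating $\Delta\leq F$ from $\Delta>F$. Apply \eqref{eq:lag} to each $\varphi_r$. By \eqref{eq:local}, the initial terms sum to at most $C\sum_rr^{1-d}(r+r^2/f(r))<\infty$. Part (i) and Lemma~\ref{lem:coarse} now give \eqref{eq:error}.

(iii) The noise in $Z$ has covariance proportional to $\Sigma$. Put $\rho=|\Sigma^{-1/2}z|$. In the coordinates $\Sigma^{-1/2}z$, the Laplacian of $\rho^{2-d}-\rho^{3/2-d}$ is $-c\rho^{-d-1/2}$. For large $\rho$, this dominates the Taylor remainder $O(\rho^{-d-1})$. Let $U(z)$ be this function with $\rho$ replaced by $\max(\rho,\rho_0)$, for a large $\rho_0$. Then $U$ is positive and continuous, it tends to zero at infinity, and adding the noise does not increase its mean. Since $|\nabla U|\leq C(1+|z|)^{1-d}$ almost everywhere,
\[
\EE_wU(Z_1)\leq U(z)+Cl(w)(1+|z|)^{1-d}.
\]
By \eqref{eq:error} and supermartingale convergence, $U(Z_t)$ converges a.s. By \eqref{eq:near}, $|Z_t|\to\infty$ in probability along a subsequence. The limit of $U(Z_t)$ is therefore zero, and $|Z_t|\to\infty$ a.s.
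\end{proof}

\begin{cor}\label{cor:sharp}
Let $K\subset\R^d$ be any closed convex set with nonempty interior that fails \eqref{eq:test}. Then some horn in $\R^d$ with volume growth $\asymp V(r)$, $r\geq1$, is not synchronizing for any admissible noise with scalar covariance.
\end{cor}
\begin{proof}
Necessarily $K$ is unbounded and $d\geq3$. Put $\varphi(r)=(V(r)/r)^{1/(d-1)}$. By convexity, $\varphi(r)/r$ is nonincreasing. In the notation of the proof of Theorem~\ref{thm:volume}, $\varphi^{d-1}\asymp a_2\cdots a_d$, so $\varphi$ is nondecreasing up to a constant factor. The concave function $f(s)=\inf_{r\geq1}\varphi(r)(1+s/r)$ is therefore comparable to $\varphi$ on $[1,\infty)$. Apply Theorem~\ref{thm:horn} to a horn with this profile.
\end{proof}

\subsection{Case of strongly anisotropic noise}

For $d\geq4$, Theorem~\ref{thm:horn} is false without some restriction on the covariance.

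\begin{thm}\label{thm:edge}
Let $d\geq4$ and $1/(d-1)<\alpha<1/2$. There is a horn with $f(s)=s^\alpha$ that is synchronizing when the noise is uniform on a certain centered solid ellipsoid in $B_0(\epsilon/2)$, but not when it is uniform on $B_0(\epsilon/2)$.
\end{thm}

The horn will have a sharp edge. Near the edge each cluster moves in almost two effective dimensions, one along the edge and one away from it, however large $d$ may be.

\begin{proof}
The negative statement follows from Theorem~\ref{thm:horn} for any $D$. For the positive one, choose $\eta\in(0,1/2)$ so small that
\[
\kappa:=\frac{2(2+(d-2)\eta^2)}{1-4\eta^2}>4\qquad\text{satisfies}\qquad\alpha(\kappa-2)\leq1.
\]
Let $D=\{(y_1,y_*)\in\R\times\R^{d-2}:y_1\geq-1,\ |y_*|\leq\eta(1-y_1)\}$. Let the noise be uniform on the ellipsoid with semi-axes $\frac12(1,1,\eta,\dots,\eta)$, so that $\Sigma=\sigma^2\diag(1,1,\eta^2,\dots,\eta^2)$ for some $\sigma>0$. Fix arbitrary masses, a large $R$, and $s_0\in[R/4,R/2]$.

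First apply Lemma~\ref{lem:green} at $u_0=(s_0,0)$, with semi-axes $cR,cR^\alpha,\dots,cR^\alpha$ and $r=R^\alpha$. Here $v(s)\asymp sR^{\alpha(d-1)}$ on $[R^\alpha,CR]$. Multiplying the resulting function by $R^{\alpha(2d-\kappa)}$ gives $g$ with $g\geq cR^{\alpha(2-\kappa)}$ on $K_R^2$ and
\[
g\leq CR^{\alpha(2-\kappa)}\int_1^{CR}\one\{|s^1-s_0|\leq Cs\}\frac{ds}s,\qquad
\LL g\geq-CR^{-\alpha\kappa}\one\{|w-(u_0,u_0)|\leq R^\alpha\}.
\]

Next we move the pole to the point $u=(s_0,s_0^\alpha-H,0)$ near the edge, where $H=2+1/\eta$. Since $|f(s)-f(s_0)|\leq|s-s_0|$ for all $s\geq0$, we have $B_u(1)\subset K$ and
\begin{equation}\label{eq:narrow}
|y_*|\leq\eta(2|x-u|+H)\qquad\text{for all }x=(s,y_1,y_*)\in K.
\end{equation}
Put $N^2=m_1|x^1-u|^2+m_2|x^2-u|^2+b^2$, where $b$ is a large constant. Lemma~\ref{lem:basic}(d) applies to $|x-u|^2$, so $N(W_1)\leq N+\zeta$ with $\zeta=N(w+\bar\xi)-N(w)$. We have
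\[
2N\EE\zeta+\EE\zeta^2=2\tr\Sigma=\kappa\sigma^2(1-4\eta^2),
\]
and, by \eqref{eq:narrow},
\[
\EE\zeta^2=\frac1{N^2}\sum_am_a(x^a-u)\cdot\Sigma(x^a-u)+O(1/N)\geq\sigma^2(1-4\eta^2)-\frac{Cb}N.
\]
The middle expression also gives $\EE\zeta^2\geq c$ when $\varrho>b$. Thus Lemma~\ref{lem:shell} applies at $u$ with this $\kappa$, $a=3R^\alpha$ and $A=Ca$. Let $h$ be the function it provides. The set $\{\varrho\leq a\}$ contains $\{|w-(u_0,u_0)|\leq R^\alpha\}$, so for a large constant $C'$ we have $\LL(g+C'h)\geq0$ on $\{|z|>2b\}$.

Finally, let $G=\int_{R/4}^{R/2}(g+C'h)\,ds_0$. This function vanishes outside $K_{10R}^2$ and satisfies $\LL G\geq0$ on $\{|z|>2b\}$. Moreover,
\[
\inf_{K_R^2}G\geq cR^{1-\alpha(\kappa-2)},\qquad
\sup G\leq CR^{1-\alpha(\kappa-2)}+C\int_1^\infty s^{2-\kappa}ds\leq CR^{1-\alpha(\kappa-2)}.
\]
By optional stopping, the pair started in $K_R^2$ reaches $\{|z|\leq2b\}$ before leaving $K_{10R}^2$ with probability at least $c$, uniformly in large $R$. Iterating over $R=20^j$ and applying Lemma~\ref{lem:reduce}(a) completes the proof.
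\end{proof}

\section{Discussion and Conclusions}\label{sec:end}

For admissible noise, the two sufficient conditions in \cite{SJYC}, boundedness and dimension at most two, are special cases of the volume test \eqref{eq:test}. By Corollary~\ref{cor:sharp}, this test identifies exactly the orders of volume growth that guarantee quasi-synchronization for all convex spaces and all admissible noises. In three-dimensional horns it decides the outcome completely. From dimension four on, the outcome in a fixed space can depend on the noise.

We have proved necessity only for horns. It remains open whether \eqref{eq:test} is necessary for every convex set in $\R^3$, or for every convex set when the covariance is scalar. We also do not know the optimal replacement for \eqref{eq:ratio}. Finally, our results concern the finiteness of $T$, and do not determine its moments.

\begin{thebibliography}{99}
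\bibitem{BPS} M.~T. Barlow, Y.~Peres and P.~Sousi, Collisions of random walks, \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 48 (2012), 922--946.
\bibitem{Gr} A.~Grigor'yan, Analytic and geometric background of recurrence and non-explosion of the Brownian motion on Riemannian manifolds, \emph{Bull. Amer. Math. Soc.} 36 (1999), 135--249.
\bibitem{HK} R.~Hegselmann and U.~Krause, Opinion dynamics and bounded confidence: models, analysis, and simulation, \emph{J. Artif. Soc. Soc. Simul.} 5 (2002), no.~3.
\bibitem{Jo} F.~John, Extremum problems with inequalities as subsidiary conditions, in \emph{Studies and Essays Presented to R.~Courant on his 60th Birthday}, Interscience, 1948, 187--204.
\bibitem{KP} M.~Krishnapur and Y.~Peres, Recurrent graphs where two independent random walks collide finitely often, \emph{Electron. Commun. Probab.} 9 (2004), 72--81.
\bibitem{La} J.~Lamperti, Criteria for the recurrence or transience of stochastic process I, \emph{J. Math. Anal. Appl.} 1 (1960), 314--330.
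\bibitem{MMW} M.~V. Menshikov, A.~Mijatovi\'c and A.~R. Wade, Reflecting random walks in curvilinear wedges, arXiv:2001.06685.
\bibitem{PPS} Y.~Peres, S.~Popov and P.~Sousi, Self-interacting random walks, arXiv:1203.3459.
\bibitem{Pi} R.~G. Pinsky, Transience/recurrence for normally reflected Brownian motion in unbounded domains, \emph{Ann. Probab.} 37 (2009), 676--686.
\bibitem{RMF} M.~Roozbehani, A.~Megretski and E.~Frazzoli, Lyapunov analysis of quadratically symmetric neighborhood consensus algorithms, \emph{Proc. 47th IEEE Conference on Decision and Control}, 2008.
\bibitem{SCH} W.~Su, G.~Chen and Y.~Hong, Noise leads to quasi-consensus of Hegselmann-Krause opinion dynamics, \emph{Automatica} 85 (2017), 448--454.
\bibitem{SGCC} W.~Su, J.~Guo, X.~Chen and G.~Chen, Noise-induced synchronization of Hegselmann-Krause dynamics in full space, \emph{IEEE Trans. Automat. Control} 64 (2019); arXiv:1711.01432.
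\bibitem{SJYC} W.~Su, M.~Jiang, Y.~Yu and G.~Chen, Properties of quasi-synchronization time of high-dimensional Hegselmann-Krause dynamics, arXiv:2507.08900.
\bibitem{Ta} H.~Tanaka, Stochastic differential equations with reflecting boundary condition in convex regions, \emph{Hiroshima Math. J.} 9 (1979), 163--177.
\end{thebibliography}

\end{document}
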